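# Weisfeiler and Leman Go Dense: Every Order at the Cost of Order Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Higher-order networks for knowledge graphs, such as the $k$-RN, are more expressive than R-GCN and CompGCN, but they store $n^k$ features. We show that, at any fixed depth, this cost can be avoided on every monadically stable class of multi-relational graphs. Such classes may be dense: they include all knowledge graphs obtained from a nowhere dense class by first-order rules. We construct an isomorphism-invariant lift of size $O(n^{1+\varepsilon})$, in time $O(n^{3+\varepsilon})$, on which a constant-depth R-GCN separates everything that the $k$-RN separates. Neither exponent depends on $k$. For polynomial $k$-RNs, one fixed network on the lift computes exactly the same function on graphs of all sizes. The construction pools vertices into new objects. This is necessary, since networks indexed only by vertex tuples need $\Omega(n^k)$ memory on such a class. The main tools are canonical neighborhood covers for dense graphs and an explicit canonical strategy for the Flipper game.

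## 1 Introduction

The Weisfeiler–Leman algorithm is the standard measure of what graph neural networks (GNNs) can distinguish. Message passing is bounded by its one-dimensional version, and networks on vertex tuples follow its higher-dimensional versions (Morris et al., 2019; Xu et al., 2019).

Barceló et al. (2022) carried this theory over to knowledge graphs. They characterized R-GCN (Schlichtkrull et al., 2018) and CompGCN (Vashishth et al., 2020) by a relational color refinement, and they introduced the $k$-RN, whose power grows strictly with $k$. They also identified its main drawback: $\Omega(n^k)$ memory rules out large inputs. Can one obtain the power of order $k$ at a cost whose exponent is independent of $k$?

Scalable higher-order architectures usually keep only selected tuples, relying on the input having few edges. Knowledge graphs often violate this assumption for simple reasons. The relation *works for* may form a forest, while the derived relation *colleague of* has quadratically many facts. Monadic stability is a notion of structural simplicity that survives all such first-order derivations. We answer the question for every monadically stable class, without access to any underlying sparse graph.

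**Present Work.** Fix a monadically stable class, an order $k$, and a depth $t$.

- We construct a canonical lift of almost linear size on which relational color refinement is at least as strong as every $t$-layer $k$-RN (Theorem 3). Up to a factor $n^\varepsilon$, building it costs as much as one 2-RN layer on a dense graph. A constant number of look-ups then replaces each entry of the table of $n^k$ colors.
- We show that polynomial $k$-RNs can be replaced by ordinary message passing on the lift without changing the function they compute (Theorem 5).
- We show that no selection of tuples achieves the same (Proposition 6). Under a standard complexity assumption, monadic stability is also necessary for the combined result among hereditary edge-stable classes (Corollary 7).

Appendix A discusses related work and the origin of the tools we use.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, use $\{\!\{\dots\}\!\}$ for multisets, and use $\triangle$ for symmetric difference. A *labeled multi-relational graph* is a tuple $G=(V(G),R_1,\dots,R_r,\ell)$ with symmetric, irreflexive relations $R_i$ and a labeling $\ell$. It has $n\ge1$ vertices, and $N_i(v)$ is the neighborhood of $v$ in $R_i$. Within a class, $r$ is fixed.

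One quantity *determines* another if equal values of the first imply equal values of the second, also across different graphs of the class. Running times refer to a RAM with $O(\log n)$-bit words.

**Relational Weisfeiler–Leman Algorithms.** The 1-RWL starts from $C^{(0)}=\ell$ and sets
$$C^{(j+1)}(v)=\big(C^{(j)}(v),\{\!\{(C^{(j)}(u),i)\mid i\in[r],\,u\in N_i(v)\}\!\}\big).$$
The $k$-RLWL colors $k$-tuples $\mathbf v$. It starts from their *atomic types*, which record labels, equalities, and relations. In each round and for each position $p$, it appends the multiset of pairs (color of $\mathbf v[p\mapsto w]$, $i$) over $i\in[r]$ and $w\in N_i(v_p)$.

A $k$-RN is the neural version of this algorithm. It applies a composition map to each pair, aggregates the $k$ multisets, and applies an update map. The colors after $t$ rounds determine its features after $t$ layers (Barceló et al., 2022, Proposition 6).

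We work with a stronger invariant. Let $\mathrm{tp}_0(\mathbf v)$ be the atomic type of a tuple of any length, and let
$$\mathrm{tp}_{j+1}(\mathbf v)=\big(\mathrm{tp}_j(\mathbf v),\{\!\{\mathrm{tp}_j(\mathbf vw)\mid w\in V(G)\}\!\}\big).$$
By induction, $\mathrm{tp}_j(\mathbf v)$ determines $\mathrm{tp}_j$ of every tuple formed from entries of $\mathbf v$. Hence $\mathrm{tp}_t$ determines the round-$t$ colors of the $k$-RLWL, and also those of the oblivious and folklore $k$-WL.

**Monadic Stability.** A *ladder of length $m$* for a binary relation $\psi$ consists of elements $a_1,\dots,a_m,b_1,\dots,b_m$ such that $\psi(a_i,b_j)$ holds exactly when $i\le j$. Consider first-order formulas $\psi(x,y)$ over $R_1,\dots,R_r$ and additional unary predicates. A class is *monadically stable* if each such formula has ladders of bounded length, over all members and all interpretations of the predicates (Baldwin and Shelah, 1985). Labels play no role here.

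The property is preserved under induced subgraphs and under defining new relations by such formulas. All nowhere dense classes have it (Adler and Adler, 2014), including the planar graphs and all classes of bounded degree.

**Flips.** Let $\mathcal Q$ be a partition of the vertices of a graph $H$. A *$\mathcal Q$-flip* of $H$ is obtained by choosing some unordered pairs $\{Y,Y'\}$ of classes and complementing adjacency between $Y$ and $Y'$. We allow $Y=Y'$, in which case loops are complemented too. Loops do not affect distances.

We use three published results. In the first two, $\mathcal D$ is a monadically stable class of graphs.

- **Fact A** (flip-flatness; Dreier, Mählmann, Siebertz and Toruńczyk, 2023). For every radius $\varrho$ there is a $\kappa$ such that for every $m$ there is a $d$ with the following property. Among any $d$ distinct vertices of any $H\in\mathcal D$, some $m$ have pairwise distance greater than $\varrho$ in a flip of $H$ with at most $\kappa$ classes.
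- **Fact B** (Dreier et al., 2024). For every $\gamma>0$ there is a $c$ such that $|\{N(v)\cap S\mid v\in V(H)\}|\le c|S|^{1+\gamma}$ for all $H\in\mathcal D$ and all nonempty $S\subseteq V(H)$.
- **Fact C** (Hodges, 1981). For every $m$ there is an $h$ with the following property. Suppose that membership in a set family has no ladder of length $m$. Then no set can be cut into $2^h$ nonempty pieces in $h$ rounds, where each round splits every current piece by some member of the family.

## 3 A Canonical Relational Lift

Fix a monadically stable class $\mathcal C$, an order $k\ge1$, and a depth $t\ge0$. Put
$$s=(k+1)2^{t+2},\qquad \rho=4s.$$

We first encode $G\in\mathcal C$ as a labeled graph $H$ on $V(G)\times\{0,\dots,r\}$, with $N=(r+1)n$ vertices. The vertex $(v,i)$ has label $(\ell(v),i)$. For $i\in[r]$, we join $(v,0)$ to $(v,i)$, and we join $(u,i)$ to $(v,i)$ whenever $R_i(u,v)$ holds. We identify $v$ with $(v,0)$.

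The class $\mathcal D$ of these encodings is monadically stable. Indeed, a long ladder has a long subladder whose two sides each lie in one layer, and the formula then translates back to $G$.

The lift alternates between flipping the graph and passing to clusters of small diameter. Both steps must avoid arbitrary choices, since otherwise isomorphic inputs could receive different colors.

**Canonical Covers.** Let $F$ be a flip of $H$ and let $X\subseteq V(H)$ be nonempty. For $v\in X$, let $S_v$ be the ball of radius $s$ around $v$ in $F[X]$. Given a constant $c_0$, *link* $u$ and $v$ if, for some integer $j$,
$$2^j\le |S_u|,|S_v|<2^{j+1}\quad\text{and}\quad |S_u\triangle S_v|\le 2^j/c_0 .$$
The connected components under linking are the *groups* of $F[X]$. The *cluster* of a group $P$ is $\bigcup_{v\in P}S_v$.

**Lemma 1.** *For every $K$ there is a $c_0$ such that the following holds for all flips $F$ of graphs in $\mathcal D$ with at most $K$ classes, and for all $X$.*

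- *Any two vertices of a cluster have distance at most $\rho$ in $F[X]$.*
- *For every $\gamma>0$, the cluster sizes of all groups sum to $O(|X|^{1+\gamma})$.*

**Canonical Flips.** A cluster has no canonical center, and trying all centers would cost a factor of up to $n$ per step. We use distributions of random walks instead.

Fix a parameter $d$. A *play* is a sequence $\mathcal Q_1,X_1,\dots,\mathcal Q_i,X_i$ of partitions of $V(H)$ and nonempty sets $X_1\supseteq\dots\supseteq X_i$. We require that any two vertices of $X_a$ have distance at most $\rho$ in *every* $\mathcal Q_a$-flip of $H$. The first partition is $\{V(H)\}$, and the others are computed as follows.

A *probe* at time $i$ is a tuple $(a,a',F,p)$, where $a<a'\le i$, the graph $F$ is a $\mathcal Q_a$-flip, and $0\le p\le\rho$. Choose $b\in X_a$ and $b'\in X_{a'}$ uniformly and independently. Then choose a uniform walk $b=z_0,\dots,z_\rho=b'$ in $F$, where steps may stay in place. The *law* of the probe is the distribution of $z_p$.

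To keep numbers short, we round this law. Let $B$ be the 0/1 matrix of "equal or adjacent in $F$". Let $U_{bb'}=\lceil N^\rho/(B^\rho)_{bb'}\rceil$ on $X_a\times X_{a'}$, and let $U$ be zero elsewhere. The *weight* that the probe gives to $u$ is
$$\frac{(B^pUB^{\rho-p})_{uu}}{N^\rho\,|X_a|\,|X_{a'}|}.\tag{1}$$
Since $1\le(B^\rho)_{bb'}\le N^\rho$, this lies between $\Pr[z_p=u]$ and $2\Pr[z_p=u]$.

Let $w_i$ be the sum of the weights of all probes at time $i$. Let $q_i$ be one plus their number, and put $\theta_i=1/(4dq_i^6)$. Call two vertices $y,y'$ *similar* if
$$w_i\big(N_H(y)\triangle N_H(y')\big)<\theta_i .$$
Then $\mathcal Q_{i+1}$ is the coarsest refinement of $\mathcal Q_i$ in which the following sets are unions of classes:

- every connected component under similarity;
- every set $\mathrm{Maj}(Z)=\{y: |N_H(y)\cap Z|>|Z|/2\}$ with $Z\in\mathcal Q_i$.

**Lemma 2.** *There are constants $d$ and $K$, depending only on $\mathcal D$ and $\rho$, such that $\mathcal Q_1,\dots,\mathcal Q_d$ always have at most $K$ classes, and every play of length $d$ satisfies $|X_d|<d^2$.*

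**The Lift.** Enlarge $K$ so that $K\ge d^2$. Let $\mathcal Q_{d+1}$ consist of the singletons of $X_d$ and, if nonempty, the remainder $V(H)\setminus X_d$. Fix a list $M_1,\dots,M_J$ of all symmetric $K\times K$ matrices over $\{0,1\}$.

We build a tree whose nodes $\alpha$ carry *arenas* $X_\alpha\subseteq V(H)$. The root has arena $V(H)$. Each branch passes through phases $i=1,\dots,d+1$. Phase $i$ computes $\mathcal Q_i$ from the earlier phases of the branch and then makes $J+1$ steps.

- In the *numbering step*, the current node gets one child for each injection $\pi\colon\mathcal Q_i\to[K]$. The arena is unchanged, and all its vertices are *at home* in every child.
- In the $j$-th *localization step*, let $F$ be the flip that complements $\{Y,Y'\}$ when $M_j(\pi(Y),\pi(Y'))=1$. The current node $\alpha$ gets one child for each group $P$ of $F[X_\alpha]$. The child's arena is the cluster of $P$, and the vertices of $P$ are *at home* in it.

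Let $X_i$ be the arena at the end of phase $i$. Every $\mathcal Q_i$-flip was used in that phase, so by Lemma 1 the first $d$ phases form a play. In the last phase, one flip removes all edges inside $X_d$. Hence every leaf has a one-vertex arena. The tree has constant depth $\Delta=(d+1)(J+1)$.

The *lift* $L(G)$ is a labeled graph with two relations. Its vertices are the nodes $\alpha$ and the *copies* $(\alpha,v)$ with $v\in X_\alpha$. The first relation joins $\alpha$ to its copies. The second joins $(\alpha,v)$ to $(\beta,v)$ when $\beta$ is a child of $\alpha$ in which $v$ is at home.

A node is labeled by its depth. The label $\lambda(\alpha,v)$ of a copy consists of the depth of $\alpha$, the label of $v$ in $H$, and one pair $(\pi(\text{class of }v),|\mathcal Q_i|)$ for each numbering step leading to $\alpha$. We identify $v\in V(G)$ with its copy at the root.

**Theorem 3.** *Let $\mathcal C$ be monadically stable, $k\ge1$, and $t\ge0$. Let $C^{(T)}$ be the 1-RWL coloring of the lift after $T=3\Delta+2$ rounds. The following holds for all $G\in\mathcal C$.*

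1. *Every isomorphism $G\to G'$ extends to an isomorphism $L(G)\to L(G')$.*
2. *For every $\varepsilon>0$, the lift has $O(n^{1+\varepsilon})$ vertices and edges, and it is computable deterministically in time $O(n^{3+\varepsilon})$.*
3. *For $v\in V(G)$, the color $C^{(T)}(v)$ determines the multiset of $\mathrm{tp}_t(\mathbf v)$ over all $k$-tuples of $G$ starting with $v$, and also over all $k$-tuples of $G$.*
4. *Every $k$-tuple $\mathbf v$ of $G$ has an isomorphism-invariant color $\chi(\mathbf v)$ that determines $\mathrm{tp}_t(\mathbf v)$ and is obtained by $O(1)$ look-ups in the colored lift.*

On any given graph, suitable R-GCN and CompGCN parameters reproduce the 1-RWL partition (Barceló et al., 2022, Theorem 2). Applying this to a disjoint union of lifts gives the following.

**Corollary 4.** *For every finite subset of $\mathcal C$, some $T$-layer R-GCN on the lifts separates all graphs in the subset that any $t$-layer $k$-RN separates. The same holds for CompGCN, and for tuples via $\chi$.*

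**Computing the Same Functions.** Call a $k$-RN *polynomial* if its composition and update maps are polynomials and it aggregates each of its $k$ multisets by summation. Its *graph output* is the sum of the final features of all tuples. Its *vertex output* at $v$ is the sum over the tuples starting with $v$.

**Theorem 5.** *Let $\mathcal C$ be monadically stable, with finitely many labels. For every polynomial $t$-layer $k$-RN, there is one relational GNN with sum aggregation and polynomial updates that computes its graph and vertex outputs from $L(G)$, for all $G\in\mathcal C$. If the $k$-RN has rational coefficients, so does the GNN.*

Once the lift is built, a forward pass therefore takes $O(n^{1+\varepsilon})$ arithmetic operations, even if $G$ has $\Omega(n^2)$ facts.

## 4 Limitations and the Role of Pooling

The lift turns connected components into new objects. We now show that some operation of this kind is needed.

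**Tuple Networks.** A *table* is a partial function on $V(G)^a$ for some $a\ge0$. Its *rows* are the tuples on which it is defined. A *tuple network* starts from tables for the labels and relations of $G$ and computes finitely many further tables. The value of a new table at $\mathbf x$ is an arbitrary partial function of the equality pattern $\mathrm{eq}(\mathbf x)$ and of the multisets
$$\{\!\{(\mathrm{eq}(\mathbf x\mathbf y),\tau(\mathbf y))\mid \mathbf y\text{ is a row of }\tau\}\!\}\tag{2}$$
for the earlier tables $\tau$. The output is a table of arity zero.

This model allows joins, aggregation, and data-dependent selection of tuples, at any order and depth. In particular, it contains $k$-RNs and their sparse variants.

**Proposition 6.** *There is a monadically stable class with the following property. For every $k\ge2$, it contains arbitrarily large pairs of $n$-vertex graphs that $2k$ rounds of the $k$-RLWL distinguish, while every tuple network distinguishing them has a table with $\Omega(n^k)$ rows on one of them.*

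**Necessity of Stability.** A class of graphs is *hereditary* if it is closed under induced subgraphs. It is *edge-stable* if its edge relation has ladders of bounded length.

**Corollary 7.** *Assume that there is no constant $c$ such that $k$-Clique is solvable in time $O(n^c)$ for every fixed $k$. Then a hereditary edge-stable class of graphs admits lifts satisfying Theorems 3 and 5 for all $k$ and $t$ if and only if it is monadically stable.*

**Scope.** Corollary 7 relies on exact evaluation, and we claim no converse for separation power alone. Our colors refine those of the $k$-RLWL and need not equal them. The depth $t$ is fixed. The hidden constants depend on $\mathcal C$, $k$, $t$, and $\varepsilon$ and are enormous, so the results concern asymptotic cost.

Lemma 1 also fails without stability. For a large prime $n$, join two elements of $\mathbb Z_n$ when their cyclic distance is at most $\sqrt n$. A set of bounded diameter that contains a neighborhood has $n$ distinct rotations. Hence every invariant cover by such sets has total size $\Omega(n^{3/2})$.

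## 5 Conclusion

On every monadically stable class, the separation power of fixed-depth relational networks of any order is available to ordinary message passing on a graph of almost linear size. The order affects only the constants. The saving requires pooling, since selecting tuples cannot achieve it. It remains open whether a fixed exponent is possible on all monadically dependent classes, which also allow order-like relations.

## A Related Work

**Scalable Higher-order GNNs.** Local aggregation (Morris et al., 2020) reduces the number of messages but keeps all tuples. SpeqNets (Morris et al., 2022) keep fewer tuples and fall under Proposition 6. On unrestricted graphs, deciding exact equivalence after two rounds of the folklore $k$-WL requires time $n^{\Omega(k)}$ under a form of the exponential time hypothesis (OpenAI, 2026). Contracting components into new vertices is also an operation of Deep Weisfeiler Leman (Grohe, Schweitzer and Wiebking, 2021).

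**Model Checking.** Recursion through neighborhood covers and a bounded-length game is due to Grohe, Kreutzer and Siebertz (2017). Its dense version uses the Flipper game of Gajarský et al. (2023); see Dreier, Mählmann and Siebertz (2023) and Dreier et al. (2024). Our tree follows this scheme. Later work gives faster covers (Dreier and Kuske, 2026), sparse encodings (Dreier, Gajarský and Pilipczuk, 2026), and model checking on monadically dependent classes (Dreier, Mählmann and Toruńczyk, 2026).

Model checking does not yield Theorem 3. It evaluates one formula, whereas the number of counting types grows with $n$. In fact, first-order logic with comparisons of counts is already intractable on trees (Grohe and Schweikardt, 2018). Moreover, a model checker may use arbitrary choices, such as a vertex order, because its answer does not depend on them. Colors read off a decomposition do depend on them.

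**Canonical Decompositions.** The closest earlier work is by Ohlmann et al. (2023). They prove by model theory that Flipper has a first-order definable strategy, and they compute canonical sparse encodings for bounded shrubdepth. Lemma 2 gives an explicit strategy, computed by matrix products from sets without centers. Lemma 1 supplies the canonical covers that keep the recursion small.

**Borrowed Techniques.** Lemma 8 uses the sampling argument of Dudley (1978) and the spanning-tree idea of Chazelle and Welzl (1989). Lemma 9 uses the good sets of Malliaris and Shelah (2014). Chains of near-twins in graphs without long ladders were studied by Gajarský and McCarty (2024). Multiplication along a spanning tree is due to Björklund and Lingas (2001). Lemma 10 is a version of results of Dvořák (2010) and Grohe (2020). Proposition 6 adapts the construction of Cai, Fürer and Immerman (1992), with an inclusion–exclusion step as in Geerts and Reutter (2022).

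## B Missing Proofs in Section 3

### B.1 Canonical Covers

The *trace* of a set on $S$ is its intersection with $S$.

**Lemma 8.** *Consider a family of subsets of a finite set $X$.*

1. *Let $w\ge0$ be a weight on $X$ of total mass $\mu$. If $m\ge2$ members have pairwise symmetric differences of weight at least $\delta>0$, then they have distinct traces on some set of size at most $(4\mu/\delta)\ln m$.*
2. *Let $x=|X|$. Suppose that the family has at most $x$ members, repetitions allowed, and at most $c|S|^{1+\gamma}$ traces on each nonempty $S$. Then it has a spanning tree whose symmetric differences have total size at most $4cx^{1+\gamma}\ln^2x$.*

*Proof.* For the first item, sample $\lceil(2\mu/\delta)\ln m\rceil\le(4\mu/\delta)\ln m$ points independently from $w/\mu$. A given pair has equal traces with probability at most $m^{-2}$, and there are fewer than $m^2$ pairs.

For the second item, take $m\ge2$ members whose smallest symmetric difference has size $\delta$. If $\delta>0$, the first item gives $m\le cx^\gamma(4x/\delta)\ln m$. In either case, $\delta\le4cx^{1+\gamma}(\ln x)/m$. Join a closest pair, remove one of its members, and repeat. The bound follows from $\sum_{m=2}^x1/m\le\ln x$. ∎

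**Lemma 9.** *Let a family of finite sets satisfy the conclusion of Fact C with parameter $h$. Suppose that two members $S,S'$ are joined by a chain of members whose consecutive symmetric differences have size at most $\delta$. Then $|S\triangle S'|\le4^{h+1}\delta$.*

*Proof.* We may assume that $D=S\setminus S'$ is nonempty and that $|D|\ge|S\triangle S'|/2$. Call a nonempty set *good* if every member of the family contains less than a quarter or more than three quarters of it. A set that is not good is split by some member into two pieces, each of at least a quarter of its size.

By Fact C, such splitting of $D$ cannot continue for $h$ full rounds. Hence there is a good $D'\subseteq D$ with $|D'|\ge4^{-h}|D|$. The chain starts with a set containing $D'$ and ends with a set disjoint from it. Some step therefore changes more than half of $D'$, and $\delta\ge|D'|/2\ge4^{-h-1}|S\triangle S'|$. ∎

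*Proof of Lemma 1.* The relation "distance at most $s$ in $F[X]$" is defined in $H$ by one of finitely many formulas, using unary predicates for $X$ and the classes of the flip. The graphs it defines thus form a monadically stable class. Facts B and C apply to the balls $S_v$, since passing from open to closed neighborhoods adds at most $|S|$ traces on a set $S$. Take $h$ from Fact C and put $c_0=4^{h+1}$.

Let $u,v$ lie in one group, with ball sizes in $[2^j,2^{j+1})$. By Lemma 9,
$$|S_u\triangle S_v|\le2^j<|S_u|+|S_v|,$$
so the two balls intersect. Any two vertices of the cluster therefore have distance at most $4s=\rho$ in $F[X]$.

For the size bound, put $x=|X|$ and fix $j$. Take a minimum spanning tree on the vertices whose balls have size in $[2^j,2^{j+1})$, with edge lengths $|S_u\triangle S_v|$. By Lemma 8, applied with $\gamma/2$, its length $\Lambda$ is $O(x^{1+\gamma/2}\ln^2x)$.

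Since the tree is minimum, the groups are exactly its components after deleting the edges longer than $2^j/c_0$. So there are at most $1+c_0\Lambda/2^j$ groups. The cluster of a group is covered by one of its balls together with the symmetric differences along its subtree. The cluster sizes for this $j$ thus sum to at most
$$2^{j+1}(1+c_0\Lambda/2^j)+\Lambda\le2x+(2c_0+1)\Lambda .$$
Summing over the at most $1+\log_2x$ values of $j$ gives $O(x^{1+\gamma})$. ∎

### B.2 Canonical Flips

*Proof of Lemma 2.* Take $\kappa$ from Fact A for radius $2\rho+2$. Then take $d$ from Fact A for
$$m=(\kappa+1)(\kappa^2+10\kappa+4).$$

**The partitions are bounded.** Suppose that $|\mathcal Q_1|,\dots,|\mathcal Q_i|$ are bounded by a constant. Then so are $q_i$ and $1/\theta_i$, and $w_i$ has mass at most $2q_i$. Suppose that there are $g\ge2$ similarity components, and choose one vertex from each. These vertices are pairwise dissimilar. Lemma 8 and Fact B with $\gamma=1$ give
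$$g\le c\big((8q_i/\theta_i)\ln g\big)^2,$$
which bounds $g$. Finally, $|\mathcal Q_{i+1}|\le g\,|\mathcal Q_i|\,2^{|\mathcal Q_i|}$. Induction yields $K$.

**A random experiment.** Suppose that a play of length $d$ has $|X_d|\ge d^2$. Choose $b_a\in X_a$ uniformly and independently for $a\in[d]$. Two of them coincide with probability at most $\binom d2/d^2<1/2$.

For all $a<a'$ and every $\mathcal Q_a$-flip $F$, independently choose a uniform walk of length $\rho$ from $b_a$ to $b_{a'}$ in $F$, again allowing stationary steps. Each probe now specifies a random vertex, distributed according to its law.

Write $\mathrm{maj}(u_1,u_2,u_3)$ for the set of vertices that lie in at least two of $N_H(u_1),N_H(u_2),N_H(u_3)$. Fix a time $i<d$ and six probes at that time whose twelve indices $a,a'$ are distinct. Their vertices $u_1,\dots,u_6$ are independent. Call it a *failure* if
$$\mathrm{maj}(u_1,u_2,u_3)=\mathrm{maj}(u_4,u_5,u_6)$$
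and this set is not a union of $\mathcal Q_{i+1}$-classes.

Let $D$ be any fixed set that is not such a union. Then $D$ is not a union of similarity components, so there are similar vertices $y\in D$ and $y'\notin D$. If $\mathrm{maj}(u_1,u_2,u_3)=D$, then one of $u_1,u_2,u_3$ lies in $N_H(y)\triangle N_H(y')$. Hence
$$\Pr[\mathrm{maj}(u_1,u_2,u_3)=D]\le w_i\big(N_H(y)\triangle N_H(y')\big)<\theta_i .$$
Conditioning on $u_4,u_5,u_6$ shows that this failure has probability at most $\theta_i$. All failures together have probability at most $\sum_{i<d}q_i^6\theta_i<1/4$. We can therefore fix an outcome with distinct $b_a$ and no failure.

**Known rows.** Fact A gives a flip $H^*$ with at most $\kappa$ classes and a set $I\subseteq[d]$ of size $m$ such that the $b_a$, for $a\in I$, have pairwise distance greater than $2\rho+2$ in $H^*$. Let $\Omega_a$ be the ball of radius $\rho+1$ around $b_a$ in $H^*$. These balls are pairwise disjoint for $a\in I$.

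Define $\mathrm{row}(u)=N_H(u)\triangle N_{H^*}(u)$. There are at most $\kappa$ distinct rows, and $v\in\mathrm{row}(u)$ holds exactly when $u\in\mathrm{row}(v)$. A row is *known at time $i$* if it is a union of $\mathcal Q_i$-classes.

The set of known rows only grows, so it takes at most $\kappa+1$ values. It therefore equals one fixed set $\mathcal K$ at all times in some $I'\subseteq I$ with $|I'|\ge\kappa^2+10\kappa+4$. Let $i_0=\min I'$ and $i_1=\max I'$.

For every two distinct rows in $\mathcal K$, choose a class $Z\in\mathcal Q_{i_0}$ that is contained in one and disjoint from the other. Remove from $I'$ the indices $i_0$ and $i_1$, and every $a$ for which $\Omega_a$ contains at least half of a chosen class. Each chosen class removes at most two indices. The remaining set $I''$ thus has at least $10\kappa+2$ elements. Put
$$W=\{x\mid \mathrm{row}(x)\in\mathcal K\text{ and }\mathrm{dist}_{H^*}(x,b_a)\le\rho\text{ for some }a\in I''\}.$$

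**A flip that is correct on $W$.** Let $x\in W$ and let $Z$ be a chosen class. The set $\mathrm{row}(x)\cap Z$ is either $Z$ or empty. It differs from $N_H(x)\cap Z$ in fewer than $|Z|/2$ elements, because $N_{H^*}(x)\subseteq\Omega_a$ for some $a\in I''$. Hence $x\in\mathrm{Maj}(Z)$ exactly when $Z\subseteq\mathrm{row}(x)$. It follows that vertices of $W$ in the same class of $\mathcal Q_{i_0+1}$ have the same row.

Let $F$ be the $\mathcal Q_{i_0+1}$-flip that complements $\{Y,Y'\}$ whenever one of the two classes contains a vertex of $W$ whose row includes the other class. We claim that
$$N_F(x)=N_{H^*}(x)\quad\text{for all }x\in W.\tag{3}$$
Let $x\in W\cap Y$. Its row is a union of classes, so it suffices to show that $\{Y,Y'\}$ is complemented exactly when $Y'\subseteq\mathrm{row}(x)$. The "if" direction holds by definition.

Conversely, suppose that $x'\in W$ causes the pair to be complemented. If $x'\in Y$ and $Y'\subseteq\mathrm{row}(x')$, we use $\mathrm{row}(x')=\mathrm{row}(x)$. If $x'\in Y'$ and $Y\subseteq\mathrm{row}(x')$, then $x'\in\mathrm{row}(x)$ by symmetry, and again $Y'\subseteq\mathrm{row}(x)$. This proves (3).

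**A new row becomes known.** Choose $5\kappa+1$ disjoint pairs $a<a'$ in $I''$. Since $a>i_0$, the graph $F$ is a $\mathcal Q_a$-flip. So we sampled a walk in $F$ from $b_a$ to $b_{a'}$.

This walk cannot stay in $W$, since (3) would make it a walk of length $\rho$ in $H^*$. By (3), its first vertex $u$ outside $W$ has distance at most $\rho$ from $b_a$ in $H^*$. Consequently $\mathrm{row}(u)\notin\mathcal K$.

Six of the $5\kappa+1$ vertices found in this way have the same row $D\notin\mathcal K$. Their neighborhoods in $H$ differ from $D$ inside six disjoint balls $\Omega_a$. The majority of any three of these neighborhoods is therefore exactly $D$.

The six vertices come from probes at time $i_1-1$ with twelve distinct indices. As there was no failure, $D$ is a union of $\mathcal Q_{i_1}$-classes. Thus $D\in\mathcal K$, a contradiction. ∎

### B.3 Short Patterns

A *pattern* $\Phi$ is a finite graph on variables, possibly with loops, in which each variable has a set of permitted labels. Some variables are *free* and the others are *bound*. We write $\hom(\Phi;A,\mathbf v)$ for the number of maps into a labeled graph $A$ that preserve edges, respect the permitted labels, and send the free variables to $\mathbf v$.

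A pattern is *short* if none of its paths has more than $s$ edges. Short patterns can be arbitrarily large.

**Lemma 10.** *For a $k$-tuple $\mathbf v$ of $G$, its equality pattern and the numbers $\hom(\Phi;H,\mathbf v)$ for short $\Phi$ determine $\mathrm{tp}_t(\mathbf v)$. The counts of short patterns with at most one free variable determine the multisets in Theorem 3(3). Each output coordinate of a polynomial $t$-layer $k$-RN is a fixed linear combination of such counts.*

*Proof.* Consider functions of a graph $G$ and a tuple $\mathbf v$ of its vertices. Let $\mathcal F_j$ be the span of the functions $e(\mathbf v)\hom(\Phi;H,\mathbf v)$, where $e$ is the indicator of a conjunction of equalities, and every path among the bound variables of $\Phi$ has fewer than $2^{j+2}$ vertices.

Gluing patterns along their free variables shows that $\mathcal F_j$ is closed under products. The indicator of $R_i(u,v)$ counts the walks from $(u,0)$ to $(v,0)$ with two inner vertices, both in layer $i$. Hence $\mathcal F_0$ contains the indicators of all atomic types.

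Summing one free variable over $V(G)$ maps $\mathcal F_j$ into $\mathcal F_{j+1}$. If $e$ equates that variable with another one, we substitute. Otherwise we restrict it to layer 0 and bind it. A path among the bound variables then has at most $2(2^{j+2}-1)+1<2^{j+3}$ vertices.

Fix two graphs. We show by induction that, on these two graphs, the indicator of each value of $\mathrm{tp}_j$ agrees with one function in $\mathcal F_j$. The number of $w$ with a given value of $\mathrm{tp}_j(\mathbf vw)$ is in $\mathcal F_{j+1}$ and takes finitely many values. By polynomial interpolation, the indicator of each such value is in $\mathcal F_{j+1}$. Finite products give the indicators for $\mathrm{tp}_{j+1}$.

The same closure properties show that the layer-$j$ features of a polynomial $k$-RN lie in $\mathcal F_j$. No interpolation is needed for this, so the coefficients do not depend on the graph.

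Finally, consider a pattern in $\mathcal F_t$ with at most $k$ free variables. Each of its paths has at most $k+(k+1)(2^{t+2}-1)<s$ vertices. This bound persists when we sum over some or all of the free variables. ∎

### B.4 Proof of Theorem 3

**Invariance.** Groups, weights, and partitions are defined without choices, and every numbering receives a child. This proves item 1.

**Size.** A numbering step multiplies the total size of the arenas at one depth by at most $K!$. By Lemma 1, a localization step multiplies it by $O(n^\gamma)$. Since $\Delta$ does not depend on $\gamma$, the choice $\gamma=\varepsilon/\Delta$ gives $O(n^{1+\varepsilon})$ copies. Every node has a copy. Every copy has one edge to its node and at most one edge to a copy above it. This proves the size bound.

**Time.** The groups and clusters at a node take time $O(|X_\alpha|^3)$. Over all nodes, this is $O(n^2\sum_\alpha|X_\alpha|)=O(n^{3+\varepsilon})$.

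For the partitions, let $A$ be the adjacency matrix of $H$. In time $O(n^3)$, compute once a minimum spanning tree of the neighborhoods of $H$ under symmetric difference. By Lemma 8 and Fact B, it has length $O(n^{1+\varepsilon})$. For a vector $z$ and a tree edge $uv$, the difference $(Az)_u-(Az)_v$ is a signed sum over $N_H(u)\triangle N_H(v)$. So $Az$ can be computed in time $O(n^{1+\varepsilon})$. The choice of tree does not affect the result.

The same time bound holds for each matrix $B$ in (1): split $z$ by the classes of the flip, complement where required, and correct the diagonal.

Computing one partition takes a bounded number of products of $N\times N$ matrices in which one factor is $A$ or some $B$. These give the weights (1) and the matrix $A\,\mathrm{diag}(w_i)A$, from which all values $w_i(N_H(y)\triangle N_H(y'))$ can be read. All numerators and denominators have $O(\log n)$ bits. A partition thus costs $O(n^{2+\varepsilon})$. There are $O(n^{1+\varepsilon})$ nodes, and rescaling $\varepsilon$ proves item 2.

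**Codes.** Let $\mathbf v$ be a tuple over $X_\alpha$ of length between 1 and $k$. For a nonempty set $I$ of its positions, let $\mathbf v_I$ be the corresponding subtuple. Let $\mathrm{ch}(\alpha,\mathbf v,I)$ be the set of children of $\alpha$ in which $v_{\min I}$ is at home and whose arena contains $\mathbf v_I$. From the leaves upward, define
$$\begin{aligned}
\mathrm{down}(\alpha,\mathbf v)&=\Big((\lambda(\alpha,v_p))_p,\ \big(\{\!\{\mathrm{code}(\beta,\mathbf v_I)\mid\beta\in\mathrm{ch}(\alpha,\mathbf v,I)\}\!\}\big)_I\Big),\\
\mathrm{total}(\alpha)&=\{\!\{\mathrm{down}(\alpha,v)\mid v\in X_\alpha\}\!\},\\
\mathrm{code}(\alpha,\mathbf v)&=\big(\mathrm{total}(\alpha),\mathrm{down}(\alpha,\mathbf v)\big).
\end{aligned}$$
Let $H_\alpha$ be the graph $H[X_\alpha]$, labeled by $\lambda(\alpha,\cdot)$.

*Claim.* For every short $\Phi$, the value $\mathrm{code}(\alpha,\mathbf v)$ determines $\hom(\Phi;H_\alpha,\mathbf v)$. If $\Phi$ has no free variable, then $\mathrm{total}(\alpha)$ determines its count.

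We argue from the leaves upward. At a leaf, $H_\alpha$ is one vertex without a loop, and its label is recorded.

If a numbering step follows $\alpha$, each child $\beta$ carries the same graph with finer labels. The value $\mathrm{down}(\alpha,\mathbf v)$ lists $\mathrm{code}(\beta,\mathbf v)$ for all children. Since the arena is nonempty, $\mathrm{total}(\alpha)$ likewise lists their values $\mathrm{total}(\beta)$. The induction hypothesis applies to any one of them.

Suppose that a localization step with flip $F$ follows $\alpha$. Let $F_\alpha$ be $F[X_\alpha]$ with the labels of $H_\alpha$. The adjacency indicator of a pair in $H$ is either its indicator in $F$ or one minus that indicator. The two labels decide which case applies.

We split the count of $\Phi$ according to the numbers in $[K]$ assigned to its variables and multiply out. This gives
$$\hom(\Phi;H_\alpha,\mathbf v)=\sum_{\Phi'}c_{\Phi'}\hom(\Phi';F_\alpha,\mathbf v).\tag{4}$$
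Each $\Phi'$ arises from $\Phi$ by deleting edges and restricting labels, so it is short. The finite sum and its integer coefficients depend only on $\Phi$ and the depth. An identity of the same form converts counts in $F$ back into counts in $H$.

Each count on the right of (4) is a product over the connected components $\Psi$ of $\Phi'$. There are two cases.

- Suppose that $\Psi$ has free variables at the positions in $I$. Since $\Psi$ is connected and short, every counted map has its image in the radius-$s$ ball around $v_{\min I}$ in $F_\alpha$. That ball lies in the arena of the unique child $\beta$ in which $v_{\min I}$ is at home. If $\mathrm{ch}(\alpha,\mathbf v,I)$ is empty, the count is zero. Otherwise it equals the count in $F[X_\beta]$. Converting back expresses it by counts of short patterns in $H_\beta$, which $\mathrm{code}(\beta,\mathbf v_I)$ determines.
- Suppose that $\Psi$ has no free variable. Free one variable and sum over its image $v\in X_\alpha$. By the first case, $\mathrm{down}(\alpha,v)$ determines each summand. Hence $\mathrm{total}(\alpha)$ determines the sum.

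This proves the claim.

**Colors.** At a leaf, the label of a copy determines its code. Each further level takes three rounds of the 1-RWL. In the first, $(\alpha,v)$ obtains $\mathrm{down}(\alpha,v)$ along the second relation; depths distinguish the copies below it from the copy above it. In the second, $\alpha$ obtains $\mathrm{total}(\alpha)$. In the third, this value returns to the copies.

Thus $C^{(T)}(\alpha,v)$ determines $\mathrm{code}(\alpha,v)$. The claim at the root and Lemma 10 prove item 3.

For item 4, define recursively
$$\chi(\alpha,\mathbf v)=\Big(\mathrm{eq}(\mathbf v),\ (C^{(T)}(\alpha,v_p))_p,\ \big(\{\!\{\chi(\beta,\mathbf v_I)\mid\beta\in\mathrm{ch}(\alpha,\mathbf v,I)\}\!\}\big)_I\Big),$$
and let $\chi(\mathbf v)$ be its value at the root. By induction, $\chi(\alpha,\mathbf v)$ determines $\mathrm{code}(\alpha,\mathbf v)$. So $\chi(\mathbf v)$ determines $\mathrm{tp}_t(\mathbf v)$ by Lemma 10. A vertex is at home in at most $K!$ children of a node. The recursion therefore has depth $\Delta$ and branching at most $2^kK!$, and it needs $O(1)$ look-ups. ∎

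### B.5 Proof of Theorem 5

By Lemma 10, it suffices to compute the counts of a fixed finite set of short patterns with at most one free variable. Following the proof of the claim from the root downward produces a finite set of such patterns at each depth. These sets do not depend on $G$.

Give each pair of a depth and a pattern its own feature coordinate, and use one-hot labels as input. The network works upward and stores $\hom(\Phi;H_\alpha,v)$ at $(\alpha,v)$.

- At a leaf, the count is a function of the label.
- At a numbering step, all children hold the desired value. Each divides it by the number $K!/(K-|\mathcal Q_i|)!$ of numberings, which its label determines. The copy above sums the results.
- At a localization step, each copy obtains the counts of connected patterns in $F_\alpha$ as linear combinations of values at its home child. Components without free variables are summed at $\alpha$ and sent back. Equation (4) is a polynomial in these values.

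Case distinctions on labels are polynomial in their one-hot encodings. All constants introduced are rational. ∎

## C Missing Proofs in Section 4

### C.1 Proof of Proposition 6

**Construction.** Take the multigraph on $[k]$ with $k$ parallel edges between every two vertices. Let $E$ be its edge set, and let $E_i$ be the set of edges at $i$. For $c\in\mathbb F_2^k$, the graph $Y_c$ has the following parts:

- a vertex $(i,x)$ with label $i$, for each $x\in\mathbb F_2^{E_i}$ of parity $c_i$;
- a vertex $(e,y)$, for each $e\in E$ and $y\in\mathbb F_2$;
- a new path of length $k$ from $(i,x)$ to $(e,x_e)$, for each $e\in E_i$.

All other labels are 0. For $M\ge k$, obtain $G_c$ by replacing each vertex with $M$ nonadjacent twins and each edge with a complete bipartite graph. For fixed $k$, we have $n=\Theta(M)$.

In $Y_c$, vertices of degree at least three have pairwise distance at least $k$, and there are finitely many such graphs for each $k$. So the graphs $Y_c$, over all $k$, form a nowhere dense class. This remains true after attaching any number of leaves to each vertex. Marking $M$ leaves per vertex lets one fixed formula define $G_c$ on them. Hence all the graphs $G_c$ together form a monadically stable class.

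**The $k$-RLWL distinguishes them.** Compare $c=0$ with a vector $c$ of odd parity. By induction on $j$, the color of a tuple after $j$ rounds determines the number of walks of length $j$ between any two of its positions. For $i\ne i'$, the number of walks of length $2k$ between twins of $(i,x)$ and $(i',x')$ is
$$M^{2k-1}\,\big|\{e\in E_i\cap E_{i'}\mid x_e=x'_e\}\big|.$$
For $c=0$, the zero vectors give a tuple with labels $1,\dots,k$ that agrees on every edge. For odd $c$ there is no such tuple, since summing the parities would count every edge twice.

**Small tuple networks do not.** Suppose that every table has fewer than $M(M-1)\cdots(M-k+1)$ rows on both graphs. Tables are invariant under permuting twins. Hence every row has at most $k-1$ distinct vertices.

A vector $z\in\mathbb F_2^E$ acts by adding its entries to every $x$ and $y$. This is an isomorphism from $G_c$ to $G_{c+\partial z}$, where $(\partial z)_i=\sum_{e\in E_i}z_e$. So every $G_c$ is isomorphic to one of our two graphs, and the bound on rows holds for all $c$.

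A vertex *belongs to $e$* if it is a twin of some $(e,y)$. It *belongs to $i$* if it is a twin of some $(i,x)$ or of an inner vertex of a path starting there. Let $I(\mathbf x)\subseteq[k]$ consist of the indices to which entries of $\mathbf x$ belong. If $c$ and $c'$ agree on $I(\mathbf x)$, then $\mathbf x$ is a tuple of both $G_c$ and $G_{c'}$. We claim that every table then has the same value at $\mathbf x$ in both graphs, or is undefined in both.

This holds for the input tables. For the induction step, consider an earlier table $\tau$. By inclusion–exclusion, the multiset (2) is determined by the multisets of $(\mathrm{eq}(\mathbf y),\tau(\mathbf y))$ over the rows that satisfy prescribed equalities $y_p=x_q$. Fix such a prescription, and let $S$ be the set of prescribed vertices. If $|S|\ge k$, there are no such rows.

Otherwise, consider the tuples $\mathbf y$ that satisfy the prescription and have a fixed set $I(\mathbf y)=I$. Only proper subsets $I$ of $[k]$ contribute rows, so choose $i^*\notin I$. For each $i\in I$ with $c_i\ne c_i'$, choose an edge between $i$ and $i^*$ to which no vertex of $S$ belongs. This is possible because there are $k$ parallel edges. Let $z$ be the indicator of the chosen edges.

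No vertex of $S$ belongs to a chosen edge or to one of its ends, so $z$ fixes $S$ pointwise. Moreover, $c+\partial z$ agrees with $c'$ on $I$. Thus $z$ is a bijection between the tuples under consideration in $G_c$ and in $G_{c'}$. It preserves equality patterns. It preserves $\tau$ by isomorphism invariance and the induction hypothesis. This proves the claim.

For the empty tuple, the claim says that the outputs agree. A distinguishing network therefore has a table with $\Omega(M^k)=\Omega(n^k)$ rows. ∎

### C.2 Proof of Corollary 7

One direction is given by Theorems 3 and 5. For the other, suppose that the lifts exist. The number of tuples satisfying a quantifier-free formula is the graph output of a polynomial $k$-RN with no layers. Every fixed existential sentence can therefore be decided on the class in time $O(n^4)$.

Dreier et al. (2024) prove that model checking existential sentences is W[1]-hard on every hereditary edge-stable class that is not monadically stable. For fixed $k$, a parameterized reduction from $k$-Clique produces only finitely many sentences, and its running time has an exponent independent of $k$. If the class were not monadically stable, we would obtain one exponent for all $k$-Clique problems, contrary to the assumption. ∎
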